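# The Price of Machine Eligibility in Scheduling Orders Is Exactly Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** An order is a set of jobs, and it is completed when its last job is. Correa, Skutella and Verschae gave a 27/2-approximation algorithm for minimizing the sum of weighted order completion times on unrelated machines without preemption. The best published hardness factor we know of is 2, and it comes from instances in which no job has a choice of machine. We prove that every constant factor below 3 is NP-hard. This already holds for restricted assignment, where each job has one length and a set of eligible machines, with unit weights, disjoint orders of bounded size, and no release dates. For restricted assignment without release dates we also give a $(3+\varepsilon)$-approximation algorithm, so its approximability threshold is exactly 3 unless $P=NP$. In the same setting, the threshold for the weighted $\ell_q$-norm of the order completion times is exactly $1+(q+1)^{1/q}$, for every fixed integer $q\ge1$.

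## 1 Introduction

**The problem and known algorithms.** We are given jobs $J=\{1,\dots,n\}$, a set $M$ of machines, and a family $O$ of subsets of $J$, called *orders*, that covers $J$. Job $j$ runs without interruption on one machine $i$, where it takes time $p_{ij}$. If $C_j$ is its completion time, then order $L$ completes at time $C_L=\max_{j\in L}C_j$. Orders have weights $w_L\ge0$, and we minimize $\sum_L w_LC_L$. This problem is written $R||\sum w_LC_L$.

Correa, Skutella and Verschae [3] found the first constant factor approximation algorithms for it. They obtained $27/2$ without preemption and $4+\varepsilon$ with preemption, in both cases allowing machine dependent release dates $r_{ij}$. Lindermayr, Liu and Megow [11] improved the preemptive factor to $2+\varepsilon$, which is best possible unless $P=NP$. We ask how far the nonpreemptive factor can fall.

**Restricted assignment.** In the special case $P|M_j|\sum w_LC_L$, job $j$ has a positive integer length $p_j$ and a nonempty set $M_j\subseteq M$ of eligible machines. That is, $p_{ij}=p_j$ for $i\in M_j$, and $p_{ij}=\infty$ otherwise. We also consider the *$\ell_q$-objective* $(\sum_L w_LC_L^q)^{1/q}$, where $q$ is a fixed positive integer. Throughout,
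$$\kappa:=(q+1)^{1/q}\in(1,2],$$
and the *cost* of a schedule means $\sum_Lw_LC_L^q$. The original problem has $q=1$ and $\kappa=2$.

**Lower bounds inherited from other problems.** With a single order the problem is makespan minimization, which is NP-hard to approximate below $3/2$ [9]. This is the lower bound recorded in [3]. With disjoint orders and $|M_j|=1$ for all $j$, it is the concurrent open shop problem, which has a 2-approximation algorithm [12]. Bansal and Khot [2] and Kumar et al. [8] showed that this factor is optimal under the Unique Games Conjecture. Sachdeva and Saket [15] showed the same assuming only $P\ne NP$. Their result is the closest to ours, and we know of no larger published lower bound for $R|r_{ij}|\sum w_LC_L$.

**Identical machines and nested eligible sets.** If every machine is eligible for every job and the orders are disjoint, there is a 2-approximation algorithm [10]. If the orders also have bounded size, there is a PTAS [3]. Eligible sets are called *nested* if any two are disjoint or comparable by inclusion. For nested sets, makespan minimization has a PTAS [13].

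**Our Contribution.** We prove that, for every fixed integer $q\ge1$ and $\varepsilon>0$, it is NP-hard to approximate the $\ell_q$-objective under restricted assignment within $1+\kappa-\varepsilon$ (Theorem 3). This remains true for unit weights, disjoint orders of bounded size, and nested eligible sets (Theorem 4). Without release dates we give a $(1+\kappa+\varepsilon)$-approximation algorithm for arbitrary weights, eligible sets and overlapping orders (Theorem 1).

In particular, unless $P=NP$, the factor $27/2$ of [3] cannot be lowered to any constant below 3, and the nonpreemptive problem is strictly harder to approximate than the preemptive one. We do not determine the threshold for general unrelated machines.

The reduction uses two kinds of orders. The first kind consists of jobs with one eligible machine, and encodes a hypergraph as in the reductions for concurrent open shop [2,12,15]. The second kind consists of jobs that must each choose among several loaded machines, as in the classical gap example for the assignment relaxation [9]. Two steps make the resulting losses add up. First, we index orders by *pairs* of vertices. This hides, for every job with a choice, a machine on which that job causes almost no cost. Second, we let the two kinds of orders meet at every pair of time scales, so that a schedule gains almost nothing by favoring one kind.

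## 2 Rounding with Prefix Loads

A *fractional assignment* is a vector $x\ge0$ with $\sum_ix_{ij}=1$ for all $j$, and $x_{ij}=0$ for $i\notin M_j$. The algorithm of [3] applies the rounding of Shmoys and Tardos [17] and pays for one extra job in every time interval. When lengths do not depend on the machine, one extra job in total is enough. The following lemma specializes the unsplittable flow rounding of Dinitz, Garg and Goemans [4]. We include a proof for completeness.

**Lemma 1.** *Given a fractional assignment $x$, one can find in polynomial time an integral assignment $\hat x$ such that*
$$\sum_{j'\le j}p_{j'}\hat x_{ij'}\le\sum_{j'\le j}p_{j'}x_{ij'}+\max_{j'\le j}p_{j'}\qquad\text{for all } i\in M,\ j\in J.$$

*Proof.* Call a pair $(i,j)$ *open* if $0<x_{ij}<1$. A job that has an open pair has at least two. The *prefix* of $(i,j)$ consists of the pairs $(i,j')$ with $j'\le j$, and its *load* is $\sum_{j'\le j}p_{j'}x_{ij'}$. A prefix is *crowded* if it contains at least two open pairs. We describe a step that changes only open variables, makes at least one of them integral, and does not increase the load of any crowded prefix.

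If some machine has exactly one open pair, assign that job entirely to that machine. This machine has no crowded prefix, and no load increases on any other machine.

Otherwise, give each open pair $e$ a *partner* $\pi(e)$ on the same machine, ordering pairs by job index. The partner of the first open pair is the second open pair, and the partner of every other open pair is the first. A crowded prefix contains the first two open pairs of its machine. Hence moving processing volume from $\pi(e)$ to $e$ does not increase its load.

Start with an open pair $e_1$ of a job $j_1$. Given $e_t$, let $j_{t+1}\ne j_t$ be the job of $\pi(e_t)$, and let $e_{t+1}\ne\pi(e_t)$ be another open pair of that job. Stop when a job repeats, and discard the part of the walk before its first occurrence. After renumbering, we have distinct jobs $j_1,\dots,j_r$ with $r\ge2$ and $j_{r+1}=j_1$.

For all $t\le r$ simultaneously, add $\theta/p_{j_t}$ to the variable of $e_t$ and subtract $\theta/p_{j_{t+1}}$ from the variable of $\pi(e_t)$. Every job stays fully assigned, and no crowded prefix gains load. The change is nonzero because $e_2\ne\pi(e_1)$. The largest $\theta$ that keeps $x\ge0$ sets an open variable to zero.

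After at most $n|M|$ steps the assignment is integral. The load of a prefix does not increase up to the first moment at which the prefix is not crowded. From then on at most one of its variables changes, which adds at most the length of one of its jobs. □

## 3 A $(3+\varepsilon)$-Approximation for $P|M_j|\sum w_LC_L$

We use the interval-indexed relaxation of Hall et al. [6], adapted to orders as in [3]. Fix a rational $\varepsilon>0$. Let $\tau_\ell=(1+\varepsilon)^\ell$ for $\ell=0,1,\dots$, up to the first index with $\tau_\ell\ge\sum_jp_j$. There is a variable $y_{ij\ell}\ge0$ whenever $i\in M_j$ and $\tau_\ell\ge p_j$. All other $y_{ij\ell}$ are zero.

$$\text{[LP]}\qquad\min\sum_{L\in O}w_LZ_L$$
$$\sum_{i,\ell}y_{ij\ell}=1\qquad\text{for all }j\in J,\tag{1}$$
$$\sum_{\ell'\le\ell}\sum_{j}p_jy_{ij\ell'}\le\tau_\ell\qquad\text{for all } i\text{ and }\ell,\tag{2}$$
$$\sum_{i,\ell}\tau_\ell^q\,y_{ij\ell}\le Z_L\qquad\text{for all }L\in O\text{ and }j\in L.\tag{3}$$

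Take an optimal schedule without idle time and round each completion time up to the nearest $\tau_\ell$. This shows that the value of [LP] is at most $(1+\varepsilon)^q$ times the optimal cost.

Let $(y,Z)$ be an optimal solution, and define $d_j>0$ by $d_j^q=\sum_{i,\ell}\tau_\ell^qy_{ij\ell}$. Then $p_j\le d_j$, and $d_j^q\le Z_L$ for $j\in L$. Number the jobs so that $d_1\le\dots\le d_n$.

In [3], late variables are deleted and the remaining ones are scaled uniformly. We scale by the nonincreasing function
$$\psi(z)=\frac{\max\{0,\;q+1-z^q\}}{q}.$$
This is a deterministic relative of the random stretching used in [7,11,16]. Put
$$\tilde x_{ij}=\sum_\ell\psi(\tau_\ell/d_j)\,y_{ij\ell},\qquad x_{ij}=\frac{\tilde x_{ij}}{\sum_{i'}\tilde x_{i'j}}.\tag{4}$$
These numbers are rational, since they depend on $d_j$ only through $d_j^q$.

**Lemma 2.** *The vector $x$ is a fractional assignment, and $\sum_{j'\le j}p_{j'}x_{ij'}\le\kappa d_j$ for all $i$ and $j$.*

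*Proof.* By (1) and the definition of $d_j$, we have $\sum_i\tilde x_{ij}\ge(q+1-1)/q=1$. So $x$ is a fractional assignment and $x\le\tilde x$.

For $j'\le j$ we have $\psi(\tau_\ell/d_{j'})\le\psi(\tau_\ell/d_j)$. Also, $\psi(z)=\int_z^\kappa t^{q-1}dt$ for $0\le z\le\kappa$, and $\psi(z)=0$ for $z>\kappa$. Using (2),
$$\sum_{j'\le j}p_{j'}\tilde x_{ij'}\le\int_0^\kappa t^{q-1}\sum_{\ell:\,\tau_\ell\le td_j}\ \sum_{j'}p_{j'}y_{ij'\ell}\;dt\le d_j\int_0^\kappa t^q\,dt=\kappa d_j.\qquad\square$$

**Algorithm: Prefix-LP**

1. Solve [LP] and number the jobs by nondecreasing $d_j$.
2. Compute $x$ from (4) and round it with Lemma 1.
3. On each machine, process the assigned jobs by increasing index, without idle time.

**Theorem 1.** *For restricted assignment without release dates, Prefix-LP approximates the $\ell_q$-objective within $(1+\varepsilon)(1+\kappa)$.*

*Proof.* By Lemmas 1 and 2, $C_j\le\kappa d_j+\max_{j'\le j}p_{j'}\le(1+\kappa)d_j$. Thus $C_L^q\le(1+\kappa)^qZ_L$ for every order $L$. Multiply by $w_L$, sum, and take $q$-th roots. □

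## 4 A Matching Lower Bound

We now show that the factor $1+\kappa$ cannot be improved. Fix a rational $\lambda\in[1,\kappa]$ and an integer $h\ge4$. In the end $\lambda$ will be close to $\kappa$ and $h$ will be large. For $q=1$, simply take $\lambda=2$. Set
$$\Lambda=1+\lambda,\qquad\gamma=1+1/h,\qquad N=h^2,\qquad\delta=1/h,$$
and define two sequences of lengths,
$$a_s=\lambda\gamma^s,\qquad b_t=\gamma^t\qquad(s,t=1,\dots,N).$$
Finally, choose an integer $k\ge2$ so large that
$$(1+2/k)^{q+1}+(3\gamma^N)^q/k\le1+1/h.\tag{5}$$
All these parameters are constants.

We reduce from the following result, stated for the case $Q=k$ of its authors' notation. Hyperedges may be repeated and are counted with multiplicity.

**Theorem 2 (Guruswami and Lee [5]).** *For every integer $k\ge2$ and every $\delta>0$ there is an $\eta>0$ such that, given a $k^2$-uniform hypergraph $H=(V,E)$, it is NP-hard to distinguish the following cases.*

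- *Yes: There is a coloring $c:V\to\{1,\dots,k\}$ in which every hyperedge has at least $k-1$ vertices of every color.*
- *No: Every set of at least $\delta|V|$ vertices contains at least $\eta|E|$ hyperedges.*

In this section we only need one hyperedge in each such set. The fraction $\eta$ matters in Section 5.

**Frames and Cells.** A *frame* $\varphi$ consists of a hyperedge $e$ together with one hyperedge $e_v$ for each $v\in e$. Its *pairs* are the $k^4$ ordered pairs $(u,v)$ with $v\in e$ and $u\in e_v$. The collection $\Phi$ of all frames has size $|E|^{k^2+1}$, which is polynomial.

For every frame $\varphi$ and all $s,t\in\{1,\dots,N\}$ we create a *cell* $(\varphi,s,t)$. It has its own machines and jobs:

(i) one machine $i_v$ for each $v\in e$;

(ii) for each pair $(u,v)$ of $\varphi$, one *fixed job* of length $a_s/k^2$, eligible only on $i_v$;

(iii) one *flexible job* of length $b_t$, eligible on all machines of the cell.

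The fixed jobs put load exactly $a_s$ on each machine of the cell. The eligible sets are nested, and a constant scaling factor makes all lengths integral.

**Orders.** There are two kinds of orders.

- For each $s$ and each $(u,v)\in V^2$, the order $A(s,u,v)$ contains the fixed job of $(u,v)$ from every cell $(\varphi,s,t)$ that has one. Its weight is $\lambda\gamma^{-qs}/|V|^2$.
- For each $t$, the order $B(t)$ contains the flexible jobs of all cells $(\varphi,s,t)$. Its weight is $\gamma^{-qt}$.

The orders are disjoint. Empty orders are left out of the instance and have completion time 0 in the analysis. Call this instance $I(H)$.

**Lemma 3.** *In the Yes case, $I(H)$ has a schedule of cost at most $(1+1/h)\Lambda N$.*

*Proof.* Number the colors by nonincreasing class size, so that at most $|V|/k$ vertices have color $k$. In each cell, choose $v\in e$ with $c(v)=k$ and start the flexible job on $i_v$ at time 0. On every machine, then process the fixed jobs $(u,v)$ by nondecreasing $c(u)$, without idle time.

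Order $B(t)$ completes at time $b_t$ and contributes 1 to the cost.

Consider $A(s,u,v)$ with $c(v)\ne k$. None of its jobs, in any cell, shares a machine with a flexible job. In any hyperedge, the number of vertices of color at most $c(u)$ is at most
$$k^2-(k-c(u))(k-1)\le(c(u)+1)k.$$
Hence this order completes by time $a_s(c(u)+1)/k$. Since the class sizes are nonincreasing, Chebyshev's sum inequality gives
$$\frac1{|V|}\sum_{u\in V}\Big(\frac{c(u)+1}{k}\Big)^q\le\frac1k\sum_{r=1}^k\Big(\frac{r+1}k\Big)^q\le\int_0^{1+2/k}z^q\,dz=\frac{(1+2/k)^{q+1}}{q+1}.$$

The pairs with $c(v)=k$ form at most a $1/k$ fraction of $V^2$, and their orders complete by time $a_s+b_N\le3\gamma^N$. For each $s$, the orders $A(s,\cdot,\cdot)$ therefore contribute at most
$$\lambda\left(\frac{\lambda^q}{q+1}(1+2/k)^{q+1}+\frac{(3\gamma^N)^q}{k}\right)\le\lambda(1+1/h),$$
by $\lambda^q\le q+1$ and (5). Summing over all scales proves the lemma. □

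In the No case, any schedule that completes a small constant fraction of the orders $A(s,\cdot,\cdot)$ must complete all fixed jobs of some cells. This follows from the next lemma.

**Lemma 4.** *In the No case, every $S\subseteq V^2$ with $|S|\ge2\delta|V|^2$ contains all the pairs of at least $\eta^{k^2+1}|\Phi|$ frames.*

*Proof.* Let $U_v=\{u:(u,v)\in S\}$ and $V'=\{v:|U_v|\ge\delta|V|\}$. Then $|S|\le|V'||V|+\delta|V|^2$, so $|V'|\ge\delta|V|$. There are at least $\eta|E|$ choices of $e\subseteq V'$. For each $v\in e$ there are at least $\eta|E|$ choices of $e_v\subseteq U_v$. □

**Combining the Scales.** Suppose the fixed jobs of a cell $(\varphi,s,t)$ all finish by time $X_s$, and its flexible job finishes by time $Y_t$. The machine that runs the flexible job has load $a_s+b_t$. Therefore
$$X_s\ge a_s,\qquad Y_t\ge b_t,\qquad\max\{X_s,Y_t\}\ge a_s+b_t.\tag{6}$$
For a single pair $(s,t)$, it suffices to delay one of the two sides. To satisfy (6) for all pairs one may take $X_s=Y_s=\Lambda\gamma^s$, which delays both. The next lemma shows that this choice is essentially optimal.

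**Lemma 5.** *If $X_1,\dots,X_N,Y_1,\dots,Y_N$ satisfy (6) for all $s$ and $t$, then*
$$\lambda\sum_{s=1}^N\Big(\frac{X_s}{\gamma^s}\Big)^q+\sum_{t=1}^N\Big(\frac{Y_t}{\gamma^t}\Big)^q\ge\Lambda N\big(\Lambda e^{-4/h}\big)^q.$$

*Proof.* Sort the $2N$ numbers as $z_1\le\dots\le z_{2N}$. Give $z_r$ the mass $\omega_r=\lambda$ if it is an $X$-value, and $\omega_r=1$ if it is a $Y$-value. Let $W_r=\omega_1+\dots+\omega_r$, so that $W_0=0$ and $W_{2N}=\Lambda N$.

Suppose that $z_1,\dots,z_r$ consist of $\mu$ of the $X$-values and $\nu$ of the $Y$-values. Then $W_r=\lambda\mu+\nu$. If $\mu,\nu\ge1$, these numbers include some $X_s$ with $s\ge\mu$ and some $Y_t$ with $t\ge\nu$, so (6) gives $z_r\ge\lambda\gamma^\mu+\gamma^\nu$. In the same way, $z_r\ge\lambda\gamma^\mu$ if $\nu=0$, and $z_r\ge\gamma^\nu$ if $\mu=0$. In all three cases,
$$z_r+\Lambda\ge\lambda\gamma^\mu+\gamma^\nu\ge\Lambda\gamma^{W_r/\Lambda},$$
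where the last step uses the convexity of $z\mapsto\gamma^z$.

Thus $\ln z_r\ge g(W_r/\Lambda)$ for the increasing function
$$g(z)=\ln\big(\Lambda(\gamma^z-1)\big)=\ln\Lambda+z\ln\gamma+\ln(1-\gamma^{-z}).$$
Expanding the logarithm as a series gives $\int_0^\infty\ln(1-\gamma^{-z})\,dz=-\pi^2/(6\ln\gamma)$. Hence
$$\frac1{\Lambda N}\sum_r\omega_r\ln z_r\ge\frac1N\int_0^Ng(z)\,dz\ge\ln\Lambda+\frac N2\ln\gamma-\frac{\pi^2}{6N\ln\gamma}.$$
Subtract $\frac1N\sum_{s=1}^N\ln\gamma^s=\frac{N+1}2\ln\gamma$ from both sides. Since $1/(2h)\le\ln\gamma\le1/h$ and $N=h^2$, we obtain
$$\frac1{\Lambda N}\left(\lambda\sum_s\ln\frac{X_s}{\gamma^s}+\sum_t\ln\frac{Y_t}{\gamma^t}\right)\ge\ln\Lambda-\frac1{2h}-\frac{\pi^2}{3h}\ge\ln\Lambda-\frac4h.$$
The left side is a weighted average. Jensen's inequality for $z\mapsto e^{qz}$ now gives the claim. □

**Lemma 6.** *In the No case, every schedule of $I(H)$ has cost at least $(1-2\delta)\Lambda N(\Lambda e^{-4/h})^q$.*

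*Proof.* Let $Y_t=C_{B(t)}$, and let $X_s$ be the $\lceil2\delta|V|^2\rceil$-th smallest of the $|V|^2$ values $C_{A(s,u,v)}$. At least $(1-2\delta)|V|^2$ of these values are at least $X_s$. So the cost is at least $1-2\delta$ times the left side of the inequality in Lemma 5.

It remains to check (6). Fix $s$ and $t$, and apply Lemma 4 to $S=\{(u,v):C_{A(s,u,v)}\le X_s\}$. We obtain a frame $\varphi$ whose pairs all lie in $S$. In the cell $(\varphi,s,t)$, all fixed jobs finish by time $X_s$ and the flexible job finishes by time $Y_t$. Thus (6) holds. □

**Theorem 3.** *For every fixed integer $q\ge1$ and $\varepsilon>0$, it is NP-hard to approximate the $\ell_q$-objective under restricted assignment within $1+(q+1)^{1/q}-\varepsilon$. In particular, $P|M_j|\sum w_LC_L$ is NP-hard to approximate within $3-\varepsilon$.*

*Proof.* The instance $I(H)$ can be built in polynomial time. After taking $q$-th roots, the bounds of Lemmas 6 and 3 have ratio
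$$\left(\frac{1-2/h}{1+1/h}\right)^{1/q}(1+\lambda)\,e^{-4/h}.$$
For $\lambda$ close enough to $\kappa$ and $h$ large enough, this exceeds $1+\kappa-\varepsilon$. An algorithm with that guarantee would distinguish the two cases of Theorem 2. □

## 5 Orders of Bounded Size and Unit Weight

The orders of $I(H)$ are large and have different weights. We remove both features with the usual expander method for degree reduction. We need the following fact.

For every $\xi>0$ there is a constant $\Delta$ with this property. For every positive integer $r$, one can construct in time polynomial in $r$ a bipartite graph with $r$ vertices on each side and maximum degree at most $\Delta$, in which any two sets of at least $\xi r$ vertices on opposite sides are joined by an edge. For large $r$, this follows from the expander mixing lemma applied to the graphs of [1]. For the finitely many other values of $r$, take the complete bipartite graph.

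**Removing Heavy Pairs.** Repeat every hyperedge $|V|$ times, so that $|V|^2$ divides $|\Phi|$, and build $I(H)$. Call a pair *heavy* if it belongs to more than $k^4|\Phi|/(\delta|V|^2)$ frames. Each frame has $k^4$ pairs, so at most $\delta|V|^2$ pairs are heavy. Delete every cell whose frame has a heavy pair. Afterwards,
$$|A(s,u,v)|\le\frac{Nk^4|\Phi|}{\delta|V|^2},\qquad|B(t)|\le N|\Phi|.$$
Comparing these bounds with the weights, we can choose a constant $R_0$ such that, for $R=R_0|\Phi|$, each number $n_L:=Rw_L$ is a positive integer with $n_L\ge|L|$. Note that $\sum_Ln_L\le R\Lambda N$. Set
$$\xi=\min\{\delta,\ \eta^{k^2+1}/(R_0\Lambda N)\}.$$

**Cloning the Orders.** For each order $L$, take the bipartite graph above with $n_L$ vertices on each side. Identify the jobs of $L$ with distinct left vertices. The right vertices become new orders of weight 1, called the *clones* of $L$.

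For each remaining cell, consider every way of choosing one neighboring clone for each of its $k^4+1$ jobs. For each such choice, make a copy of the cell on new machines, and put each copied job into its chosen clone. These copies form the instance $I'(H)$. Empty clones are again left out and have completion time 0.

The instance has polynomial size and disjoint orders. A clone has at most $\Delta$ neighbors, and each contributes at most $\Delta^{k^4}$ jobs to it. So every order has at most $\Delta^{k^4+1}$ jobs.

**Theorem 4.** *Theorem 3 holds even if all weights are 1, the orders are disjoint, the eligible sets are nested, and the order sizes, job lengths and sizes of eligible sets are bounded by a constant depending only on $q$ and $\varepsilon$.*

*Proof.* In the Yes case, schedule each copy of a cell as in Lemma 3. Each of the $Rw_L$ clones of $L$ completes no later than $L$ does in that lemma. The cost is therefore at most $R(1+1/h)\Lambda N$.

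In the No case, fix a schedule of $I'(H)$. Let $D_L$ be the $\lceil\delta n_L\rceil$-th smallest completion time among the clones of $L$. The cost is at least $(1-\delta)R\sum_Lw_LD_L^q$.

Call a job of $L$ *bad* if none of its neighboring clones completes by time $D_L$. At least $\xi n_L$ clones complete by that time, so $L$ has fewer than $\xi n_L$ bad jobs. In total there are fewer than $\xi R\Lambda N\le\eta^{k^2+1}|\Phi|$ bad jobs.

Let $Y_t=D_{B(t)}$, and let $X_s$ be the $\lceil3\delta|V|^2\rceil$-th smallest of the values $D_{A(s,u,v)}$. Fix $s$ and $t$. At least $2\delta|V|^2$ pairs are not heavy and satisfy $D_{A(s,u,v)}\le X_s$. By Lemma 4, at least $\eta^{k^2+1}|\Phi|$ frames $\varphi$ have only such pairs. Their cells $(\varphi,s,t)$ were not deleted, and at least one of these cells has no bad job.

For each job of that cell, choose a neighboring clone that completes by time $D_L$, where $L$ is the job's original order. In the corresponding copy, all fixed jobs finish by $X_s$ and the flexible job finishes by $Y_t$. So (6) holds for all $s$ and $t$. By Lemma 5, the cost is at least
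$$(1-\delta)(1-3\delta)\,R\Lambda N\big(\Lambda e^{-4/h}\big)^q.$$
We conclude as in the proof of Theorem 3. □

## 6 Further Remarks

**Unrelated machines and release dates.** An ineligible machine can be modeled by a sufficiently large processing time, or by a sufficiently large release date. Hence both $R||\sum w_LC_L$ and $P|r_{ij}|\sum w_LC_L$ are NP-hard to approximate within $3-\varepsilon$, even for unit weights and disjoint orders of bounded size.

For restricted assignment with machine independent release dates $r_j$, Prefix-LP extends as follows. Enlarge the time horizon by $\max_jr_j$, allow only variables with $\tau_\ell\ge r_j+p_j$, and let each machine wait for its next job when necessary. Then $r_j\le d_j$, so the idle time before job $j$ is at most $d_j$. For $q=1$ this gives the factor $4+\varepsilon$. We do not know whether $3+\varepsilon$ is attainable in this case.

**Two levels of eligible sets are needed.** Our instances use single machines inside cells. If instead any two eligible sets are equal or disjoint, the midpoint technique of Queyranne and Schulz [14] gives the factor 2 for $q=1$.

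To see this, introduce a midpoint variable $m_j$ for each job and require $C_L\ge m_j+p_j/2$ for $j\in L$. For every set $S$ of jobs with a common eligible set of $\mu$ machines, impose the valid inequality $\sum_{j\in S}p_jm_j\ge(\sum_{j\in S}p_j)^2/(2\mu)$. These inequalities can be separated in polynomial time. List scheduling by nondecreasing $m_j$ starts job $j$ by time $2m_j$, and so completes it by time $2(m_j+p_j/2)$.

Together with [15], this shows that, unless $P=NP$, the threshold is 2 for one level of eligible sets and 3 for two levels. By Theorem 1, arbitrary eligible sets do not raise it further.

## References

1. Alon, N.: Explicit expanders of every degree and size. Combinatorica 41, 447–463 (2021)
2. Bansal, N., Khot, S.: Inapproximability of hypergraph vertex cover and applications to scheduling problems. In: Proceedings of ICALP (2010)
3. Correa, J.R., Skutella, M., Verschae, J.: The power of preemption on unrelated machines and applications to scheduling orders. In: APPROX and RANDOM 2009. LNCS, vol. 5687, pp. 84–97 (2009). Journal version: Math. Oper. Res. 37, 379–398 (2012)
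4. Dinitz, Y., Garg, N., Goemans, M.X.: On the single-source unsplittable flow problem. Combinatorica 19, 17–41 (1999)
5. Guruswami, V., Lee, E.: Strong inapproximability results on balanced rainbow-colorable hypergraphs. Combinatorica 38, 547–599 (2018). Also ECCC TR14-043
6. Hall, L.A., Schulz, A.S., Shmoys, D.B., Wein, J.: Scheduling to minimize average completion time: off-line and on-line approximation algorithms. Math. Oper. Res. 22, 513–544 (1997)
7. Im, S., Moseley, B., Pruhs, K., Purohit, M.: Matroid coflow scheduling. In: Proceedings of ICALP (2019)
8. Kumar, A., Manokaran, R., Tulsiani, M., Vishnoi, N.K.: On LP-based approximability for strict CSPs. In: Proceedings of SODA (2011)
9. Lenstra, J.K., Shmoys, D.B., Tardos, É.: Approximation algorithms for scheduling unrelated parallel machines. Math. Programming 46, 259–271 (1990)
10. Leung, J., Li, H., Pinedo, M.: Approximation algorithms for minimizing total weighted completion time of orders on identical machines in parallel. Naval Research Logistics 53, 243–260 (2006)
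11. Lindermayr, A., Liu, Z., Megow, N.: Polytope scheduling with groups: unified models and optimal guarantees. arXiv:2501.17682 (2025)
12. Mastrolilli, M., Queyranne, M., Schulz, A.S., Svensson, O., Uhan, N.A.: Minimizing the sum of weighted completion times in a concurrent open shop. Oper. Res. Lett. 38, 390–395 (2010)
13. Muratore, G., Schwarz, U.M., Woeginger, G.J.: Parallel machine scheduling with nested job assignment restrictions. Oper. Res. Lett. 38, 47–50 (2010)
14. Queyranne, M., Schulz, A.S.: Approximation bounds for a general class of precedence constrained parallel machine scheduling problems. SIAM J. Comput. 35, 1241–1253 (2006)
15. Sachdeva, S., Saket, R.: Optimal inapproximability for scheduling problems via structural hardness for hypergraph vertex cover. In: Proceedings of CCC (2013)
16. Schulz, A.S., Skutella, M.: Random-based scheduling: new approximations and LP lower bounds. In: Proceedings of RANDOM (1997)
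17. Shmoys, D.B., Tardos, É.: An approximation algorithm for the generalized assignment problem. Math. Programming 62, 461–474 (1993)
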